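# The exact blind time of coupled velocity measurements under speed, rate and inclination bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Inertial Measurement Unit (IMU) aided by the full body-frame velocity reveals the tilt of a vehicle at once. We ask how long one may have to wait when the aid consists instead of two body-frame velocity components and the vertical velocity. We compute this *blind time* in closed form, for exact sensors and for flights whose speed, angular rate and inclination are bounded by $v_{\max}$, $\Omega_{\max}$ and $\phi<\pi/2$. It vanishes if and only if $v_{\max}\Omega_{\max}\le g\cos^2\phi$, and it equals $2v_{\max}\tan\phi/g$ when $v_{\max}\Omega_{\max}\ge g$. Removing both the magnetometer and the thrust-axis accelerometer leaves it unchanged. An observer that uses the complete IMU attains it without knowing the bounds. The same number is the critical window of the observability Gramian of the Riccati observers of Hua, Hamel and Samson, which are therefore locally exponentially stable along every such flight.

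## I. Introduction

Velocity measurements allow an attitude observer to separate gravity from the vehicle's own acceleration. When the whole velocity is measured in the body frame, almost globally and globally convergent observers are known [2]–[4]. A multirotor often has less information. Rotor drag gives the two components orthogonal to the thrust axis [5], and a barometer gives the vertical one. Hua, Hamel and Samson [1] introduced the corresponding problem with *coupled* velocity measurements and designed two Riccati observers for it. Their observability conditions concern the linearized system and four kinds of motion: vertical motion, pure translation, persistent horizontal acceleration, and slow motion with $v_{\max}\Omega_{\max}\le g\cos^2\phi/\sqrt6$.

Related sensor sets have also been studied. A semi-global observer exists for a drag model in which the Coriolis terms are neglected [6]. Almost global observers have been obtained under persistent excitation, from partial body-frame velocity [7] and from a barometer [8]. Pitot and barometric measurements are combined in [9]. To our knowledge, the following question has not been considered.

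> *For how long can two different flights, both within given bounds on speed, angular rate and inclination, produce the same coupled measurements?*

We call this duration the blind time. No estimator can guarantee an exact answer sooner. For exact sensors and inclinations bounded away from $90^\circ$, we show that it is given by formula (3) below. It is finite without any excitation condition. It is zero precisely when the slow-motion inequality of [1] holds with the factor $\sqrt6$ deleted. The upper bound concerns the nonlinear system, with errors of any size. It also holds when the specific acceleration along the thrust axis is unknown, although the IMU can then no longer be integrated.

Several of our tools are borrowed. Indistinguishable trajectories of aided inertial navigation are studied in [11]. Intersecting a line of solutions with the sphere on which gravity lies is a device of visual-inertial initialization [12]. Dead-beat observers based on Gramians appear in [13], and the two-point argument for worst-case errors is standard in optimal recovery [14].

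Section II sets up the problem and Section III presents a time-optimal observer. Section IV gives the blind time, its consequences for the observers of [1], and two exact results for flights in which only horizontal speed and inclination are bounded. Numerical values follow in Section V and conclusions in Section VI. The proofs are in the Appendix.

## II. Preliminary material

### A. Notation

- $(e_1,e_2,e_3)$ is the standard basis of $\mathbb R^3$, $S^2$ is the unit sphere, and $[x]_\times y=x\times y$.
- $\pi_x=I_3-xx^\top$ for $x\in S^2$, $\Pi=[\,I_2\ \ 0\,]\in\mathbb R^{2\times3}$, and $x_+=\max(x,0)$.
- $R\in\mathrm{SO}(3)$ maps body coordinates to inertial north-east-down coordinates. The third body axis is called the thrust axis.
- $V$, $\Omega$ and $a_{\mathcal B}$ are the linear velocity, angular velocity and specific acceleration in body coordinates, and $v=RV$.
- The *tilt* is $\gamma=R^\top e_3$. The *inclination* is $\arccos R_{3,3}$.

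### B. System equations and measurements

A *flight* is a solution, with continuous $\Omega$ and $a_{\mathcal B}$, of

$$\dot R=R[\Omega]_\times,\qquad \dot V=-[\Omega]_\times V+a_{\mathcal B}+g\gamma. \tag{1}$$

The coupled measurements are $\Pi V=(V_1,V_2)$ and $v_3=\gamma^\top V$. A magnetometer gives $m_{\mathcal B}=R^\top m_{\mathcal I}$, where $m_{\mathcal I}\in S^2$ is known and its third component satisfies $|m_3|<1$. Since $(\gamma,m_{\mathcal B})$ determines $R$, we concentrate on $(\gamma,V)$. We use two sets of data:

- the *full record* $(\Omega,a_{\mathcal B},\Pi V,v_3,m_{\mathcal B})$, which is that of [1];
- the *reduced record* $Y=(\Omega,\Pi a_{\mathcal B},\Pi V,v_3)$.

**Assumption 1.** For some $v_{\max},\Omega_{\max}>0$ and $\rho=\cos\phi$ with $0<\phi<\pi/2$,

$$|v(t)|\le v_{\max},\qquad |\Omega(t)|\le\Omega_{\max},\qquad R_{3,3}(t)\ge\rho. \tag{2}$$

The flights satisfying (2) form the envelope $\mathcal E$. Lemma 3 of [1] assumes $|R_{3,3}|\ge\rho$. The sign of $R_{3,3}$ is then constant, and we take it as known. The negative case reduces to (2) by reversing the second and third body axes.

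To the envelope we associate

$$\boxed{\;T^*=\frac{v_{\max}}{g}\max\Big\{\tan\phi-\sqrt{r-1},\ \ 2\sqrt{(\rho^{-2}-r^2)_+}\Big\},\qquad r=\max\Big\{1,\frac{g}{v_{\max}\Omega_{\max}}\Big\}.\;} \tag{3}$$

We mostly work in the frame obtained by integrating the gyrometer. Let $\dot\Gamma=\Gamma[\Omega]_\times$ with $\Gamma(0)=I_3$, and set $n=\Gamma\gamma$, $\nu=\Gamma V$ and $k=\Gamma e_3$. Then

$$\dot n=0,\qquad \dot\nu=\Gamma a_{\mathcal B}+gn,\qquad v_3=n^\top\nu,\qquad R_{3,3}=n^\top k,\qquad |\dot k|\le|\Omega|. \tag{4}$$

Measuring $\Pi V$ amounts to measuring $\pi_k\nu$.

### C. Observability definitions and recalls

**Definition 1.** Two flights on $[0,T]$, $T>0$, are *twins* for a given record if their records coincide but their functions $(\gamma,V)$ do not. The *blind time* of a class of flights is the supremum of the $T$ for which the class contains twins. It is zero if there are none.

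If all of $V$ were measured, the blind time would be zero, because (1) can be solved for $\gamma$.

The first observer of [1] rests on a linearized error system with state $(\tilde\lambda,\tilde V)$ and matrices

$$A^\star=\begin{bmatrix}0&0\\ gR^\top[e_3]_\times&-[\Omega]_\times\end{bmatrix},\qquad C^\star=\begin{bmatrix}0&\Pi\\ -e_3^\top[v]_\times&e_3^\top R\\ [m_{\mathcal I}]_\times&0\end{bmatrix}. \tag{5}$$

With $\Phi$ the transition matrix of $A^\star$, its Gramian is

$$W(t,t+T)=\frac1T\int_t^{t+T}\Phi(\tau,t)^\top C^\star(\tau)^\top C^\star(\tau)\Phi(\tau,t)\,d\tau .$$

The second observer corresponds to the orthogonal change of variable $\bar\lambda=R^\top\tilde\lambda$, which preserves the eigenvalues of $W$.

We use one external result, [10, Theorem 3.1 and Corollary 3.2], in the form applied in [1]. Suppose that $v$ and $\Omega$ are bounded, that the two Riccati weights are continuous, bounded and uniformly positive definite, and that the scalar gain is bounded and at least $1/2$. If $W(t,t+T)\ge\mu I_6$ for some $T,\mu>0$ and all $t\ge0$, then zero estimation error is locally exponentially stable for both observers.

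## III. Observer design

The observer uses $\Omega$, all three components of $a_{\mathcal B}$, $\Pi V$ and $v_3$. Besides $\Gamma$, it integrates from zero initial values

$$\dot\xi=\Gamma a_{\mathcal B},\qquad \dot M=\Psi^\top\Psi,\qquad \dot N=\Psi^\top\Pi(V-\Gamma^\top\xi),\qquad\text{where }\Psi(t)=\Pi\,\Gamma(t)^\top[\,I_3\ \ gtI_3\,].$$

For $x=(x_1,x_2)\in\mathbb R^3\times\mathbb R^3$, define

$$\nu_x(\tau)=x_1+g\tau x_2+\xi(\tau),\qquad \varrho_t(x)=\min\{x_2^\top k(0),\,x_2^\top k(t)\}.$$

The true flight corresponds to $x^\circ=(\nu(0),n)$. The set $\mathcal X(t)$ of *candidates* consists of the $x$ such that

$$M(t)x=N(t),\qquad |x_2|=1,\qquad \varrho_t(x)>0,\qquad x_2^\top\nu_x(\tau)=v_3(\tau)\ \text{ for }\tau\in\{0,t\}. \tag{6}$$

The observer selects the most upright candidate, breaking ties arbitrarily:

$$\hat x\in\arg\max_{x\in\mathcal X(t)}\varrho_t(x),\qquad \hat\gamma(t)=\Gamma(t)^\top\hat x_2,\qquad \hat V(t)=\Gamma(t)^\top\nu_{\hat x}(t). \tag{7}$$

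**Theorem 1.** *Let $t>0$ and let the measurements be exact.*

1. *If $R_{3,3}>0$ on $[0,t]$, then $\mathcal X(t)$ consists of $x^\circ$ and at most one other point.*
2. *If Assumption 1 holds on $[0,t]$ and $t>T^*$, then $(\hat\gamma(t),\hat V(t))=(\gamma(t),V(t))$.*

(Proof in Appendix B.)

The proof shows that solving (6) takes only linear algebra and one scalar quadratic equation. The observer has no gains and does not use $v_{\max}$, $\Omega_{\max}$ or $\rho$.

## IV. Observability analysis

The main result shows that the observer (7) is time-optimal for all envelopes simultaneously.

**Theorem 2.** *The blind time of $\mathcal E$ is $T^*$, for both the full and the reduced record. More precisely:*

1. *If $0<T<T^*$, then $\mathcal E$ contains two smooth flights on $[0,T]$ with the same full record, with $|a_{\mathcal B}|\le g$, and with different tilts at every instant.*
2. *If $T>T^*$, then two flights of $\mathcal E$ with the same reduced record on $[0,T]$ have the same $(\gamma,V)$ on $[0,T]$.*
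3. *If $T>T^*$ and $a_{\max}>0$, there is a constant $L$ such that any two flights of $\mathcal E$, the first of which has $|a_{\mathcal B}|\le a_{\max}$, satisfy*

$$\max_{[0,T]}\big(|\gamma-\gamma'|+|V-V'|\big)\le L\max_{[0,T]}|Y-Y'|. \tag{8}$$

(Proof in Appendix C.)

The mechanism is as follows. A small tilt error can be hidden from the barometer by an error on $V_3$ proportional to the horizontal speed. Through the Coriolis term $\Omega\times V$, this second error can cancel the effect of the first on $\dot V_1$ and $\dot V_2$. The cancellation requires the thrust axis to turn at a sufficient rate, always in the same direction along a great circle. It must therefore stop when the axis reaches the inclination limit.

Formula (3) gives in particular

$$T^*=0\iff v_{\max}\Omega_{\max}\le g\rho^2,\qquad\qquad T^*=\frac{2v_{\max}\tan\phi}{g}\quad\text{if } v_{\max}\Omega_{\max}\ge g .$$

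**Remark 1.** Suppose that the true flight lies in $\mathcal E$, that $|a_{\mathcal B}|\le a_{\max}$, and that $Y$ is measured with error at most $\varepsilon$ over a window longer than $T^*$. By (8), every flight of $\mathcal E$ that fits the data within $\varepsilon$ gives $(\gamma,V)$ within $2L\varepsilon$. Gyrometer errors are included, and the thrust-axis accelerometer may be arbitrarily wrong.

The linearized system has the same threshold.

**Theorem 3.** *For each $T>T^*$ there is $\mu>0$ such that $W(t,t+T)\ge\mu I_6$ for every flight of $\mathcal E$ and every $t$. For each $0<T<T^*$, some flight of $\mathcal E$ has a singular $W(0,T)$. Consequently both Riccati observers of [1], tuned as in Section II-C, are locally exponentially stable along every flight that satisfies Assumption 1 on $[0,\infty)$.*

(Proof in Appendix D.)

Under Assumption 1, stability thus needs none of the restrictions on the motion listed in [1].

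We next quantify the error that is unavoidable before the blind time has elapsed. Let $\mathcal H$ be the class of flights with $|\Pi v|\le v_{\max}$ and $R_{3,3}\ge\cos\phi$. Vertical speed and angular rate are unrestricted in $\mathcal H$. Since $\mathcal E\subset\mathcal H$, the upper bounds below also hold for $\mathcal E$.

**Theorem 4.** *Consider exact full records.*

1. *For $T>0$, the smallest worst-case angle over $\mathcal H$ between $\gamma(T)$ and an estimate in $S^2$ computed from the record on $[0,T]$ is*

$$e(T)=\min\Big\{\arccos|m_3|,\ \Big(\phi-\arctan\frac{gT}{2v_{\max}}\Big)_+\Big\}. \tag{9}$$

2. *Fix $c>0$. The flights of $\mathcal H$ that obey the rotor-drag law $\Pi a_{\mathcal B}=-c\,\Pi V$ have blind time $v_{\max}\tan\phi/g$, exactly half that of $\mathcal H$. This remains true if one also requires positive thrust, that is, $e_3^\top a_{\mathcal B}<0$.*

(Proof in Appendix E.)

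The ambiguity therefore persists under the aerodynamic model that motivates coupled measurements.

## V. Numerical illustration

The values below are evaluations of (3) and (9), not simulations. Take $g=9.81\ \mathrm{m/s^2}$, $v_{\max}=15\ \mathrm{m/s}$ and $\phi=45^\circ$.

| $\Omega_{\max}$ (rad/s) | $\le0.327$ | $0.4$ | $0.5$ | $0.6$ | $\ge0.654$ |
|---|---|---|---|---|---|
| $T^*$ (s) | $0$ | $0.31$ | $1.64$ | $2.76$ | $3.06$ |

The slow-motion condition of [1] covers rates up to $0.133$ rad/s. In the last column, the limiting worst case is straight, level flight at top speed while the tangent of the pitch angle changes at the constant rate $g/v_{\max}$.

For the class $\mathcal H$ and the magnetic field used in [1], where $m_3=0.9008$, the best guaranteed tilt error is $25.7^\circ$ after one second, $11.8^\circ$ after two, and $0.55^\circ$ after three. With the rotor-drag law, the blind time is $1.53$ s.

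## VI. Conclusions

With exact sensors and within the envelope (2), coupled velocity measurements determine tilt and velocity after a worst-case delay of exactly $T^*$. The same delay governs global uniqueness, the Gramian of the linearization and, when the specific acceleration is bounded, Lipschitz dependence on the data. Neither the magnetometer nor the thrust-axis accelerometer shortens it.

The constants $L$ and $\mu$ come from compactness arguments and are not explicit. The selection rule (7) has been analysed for exact data only. Flights whose thrust axis crosses the horizontal plane are not covered.

## Appendix

### A. A geometric lemma

**Lemma 1.** *Let $T>0$, and let $n,n',d\in S^2$ satisfy $d\perp n+n'$ and $n-n'\in\mathbb Rd$. The case $n=n'$ is allowed. Let $k:[0,T]\to S^2$ be $\Omega_{\max}$-Lipschitz and let $s:[0,T]\to\mathbb R$ be continuous. If*

$$n^\top k\ge\rho,\qquad n'^\top k\ge\rho,\qquad |s|\,n'^\top k\le v_{\max},\qquad s\dot k=g\,\pi_kd\ \ \text{a.e.}, \tag{10}$$

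*then $T\le T^*$.*

*Proof.* By (10), $n+n'\ne0$. Replacing $(d,s)$ by $(-d,-s)$ if necessary, write

$$n=\cos\alpha\,b+\sin\alpha\,d,\qquad n'=\cos\alpha\,b-\sin\alpha\,d, \tag{11}$$

where $b\perp d$ is a unit vector and $0\le\alpha<\pi/2$.

Then $b^\top k\ge\rho$, so $|\pi_kd|^2=1-(d^\top k)^2\ge\rho^2$. Hence $|s|\ge g\rho/\Omega_{\max}$ almost everywhere, and by continuity everywhere. Thus $s$ has constant sign and $k$ is $C^1$.

Write $k=\cos\psi\,\bar b+\sin\psi\,d$, where $|\psi|<\pi/2$ and $\bar b\perp d$ is a unit vector. We have

$$\pi_kd=\cos\psi\,(\cos\psi\,d-\sin\psi\,\bar b),\qquad \dot k=\dot\psi\,(\cos\psi\,d-\sin\psi\,\bar b)+\cos\psi\,\dot{\bar b}.$$

Since $\dot{\bar b}$ is orthogonal to $\bar b$ and $d$, it follows that $\bar b$ is constant and $s\dot\psi=g\cos\psi$. In particular $\psi$ is strictly monotone.

Define constants $\kappa\in(0,1]$ and $\psi_0\in[0,\pi/2)$ by

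$$\kappa\cos\psi_0=\cos\alpha\;b^\top\bar b,\qquad \kappa\sin\psi_0=\sin\alpha,$$

and put $\chi=|\psi|+\psi_0$. Then

$$\kappa\cos\chi=\min\{n^\top k,\,n'^\top k\}\ge\rho, \tag{12}$$

so $\chi<\pi/2$. The bound on $s$ gives

$$\Omega_{\max}\ge|\dot\psi|\ge\frac{g}{v_{\max}}\cos\psi\;n'^\top k\ge\frac{g}{v_{\max}}\,\kappa\cos^2\chi. \tag{13}$$

Since also $\cos\psi\;n'^\top k\le1$, we obtain

$$\kappa\cos^2\chi\le\cos\psi\;n'^\top k\le 1/r. \tag{14}$$

**Case 1: $\psi$ vanishes at some instant.** At that instant (14) gives $\kappa\cos\psi_0\le1/r$. Let $\psi_m=\max|\psi|$. By (12),

$$\frac{\rho}{\cos\psi_m}\le\kappa(\cos\psi_0-\sin\psi_0\tan\psi_m)\le\frac1r .$$

Hence $\cos\psi_m\ge\rho r$. At all times we also have

$$\frac{n'^\top k}{\cos\psi}\ge\kappa(\cos\psi_0-\sin\psi_0|\tan\psi|)\ge\frac{\rho}{\cos\psi_m}.$$

By (13), the monotone function $\tan\psi$ therefore changes at a rate of at least $g\rho/(v_{\max}\cos\psi_m)$. Its range has length at most $2\tan\psi_m$, so

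$$\frac{gT}{v_{\max}}\le\frac{2\sin\psi_m}{\rho}\le2\sqrt{\rho^{-2}-r^2}.$$

**Case 2: $\psi$ never vanishes.** Then $\chi$ is $C^1$ and monotone. Put $\ell=1/\kappa\ge1$ and $q=\ell\tan\chi>0$. Relations (12)–(14) give

$$|\dot q|\ge g/v_{\max},\qquad r\ell\le\ell^2+q^2\le\rho^{-2}.$$

Therefore

$$0<\frac{gT}{v_{\max}}\le F(\ell):=\sqrt{\rho^{-2}-\ell^2}-\sqrt{(r\ell-\ell^2)_+}.$$

If $\ell\ge r$, then $F(\ell)\le\sqrt{\rho^{-2}-r^2}$ and we are done.

Otherwise $F(\ell)>0$ forces $\ell<\ell_1:=\min\{r,1/(r\rho^2)\}$. Note that $\ell_1\le1/\rho$. On $[1,\ell_1)$,

$$F'(\ell)=H(2\ell/r-1)-H(\rho\ell),\qquad H(x)=\frac{x}{\sqrt{1-x^2}}.$$

Since $H$ is increasing, $F'$ has the sign of $(2/r-\rho)\ell-1$. As $\ell>0$ increases, this sign can change only from negative to positive. Consequently

$$F(\ell)\le\max\{F(1),F(\ell_1)\}=\max\Big\{\tan\phi-\sqrt{r-1},\ \sqrt{(\rho^{-2}-r^2)_+}\Big\}.$$

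In both cases $T\le T^*$. ∎

### B. Proof of Theorem 1

**Part 1.** By (4), $\Psi x^\circ=\Pi(V-\Gamma^\top\xi)$, so $x^\circ\in\mathcal X(t)$. The kernel of $M(t)$ consists of the pairs $(w_0,\delta)$ such that $w(\tau)=w_0+g\tau\delta$ lies in $\mathbb Rk(\tau)$ for all $\tau\in[0,t]$. For a candidate $x$, the vector $x^\circ-x$ is such a pair, with $w=\nu-\nu_x$ and $\delta=n-x_2$.

Suppose first that $k$ is constant on $[0,t]$. Then $n-x_2\in\mathbb Rk$. Both vectors have unit norm and a positive component along $k$, so $x_2=n$. Now $w_0\in\mathbb Rk$, and (6) gives $n^\top w_0=0$. Hence $w_0=0$ and $x=x^\circ$.

Suppose next that $k$ is not constant. Every nonzero element of the kernel then satisfies

$$\delta\ne0\quad\text{and}\quad w(\tau)\neq0\ \text{ for all }\tau\in[0,t]. \tag{15}$$

Indeed, if either property failed, $w$ would stay on a fixed line through the origin and vanish at most once. By continuity, $k$ would be constant.

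By (15), the linear map $(w_0,\delta)\mapsto w_0\in\mathbb Rk(0)$ is injective on the kernel, which thus has dimension at most one. The solutions of $Mx=N$ form either a point or a line along which $x_2$ varies. At most two of them satisfy $|x_2|=1$.

**Part 2.** Suppose that a candidate $x\ne x^\circ$ has $\varrho_t(x)\ge\varrho_t(x^\circ)\ge\rho$. Then $k$ is not constant and (15) holds. Put $n'=x_2$ and $d=\delta/|\delta|$, and write $w=|\delta|sk$. Projecting $\dot w=g\delta$ orthogonally to $k$ gives $s\dot k=g\pi_kd$.

By (15), $s$ has a constant sign $\varsigma$. The function $\varsigma\,n'^\top w-\rho|w|$ is concave in $\tau$ and nonnegative at $0$ and $t$. Hence $n'^\top k\ge\rho$ on $[0,t]$.

At $\tau=0$ and $\tau=t$, (6) gives $n'^\top w=-\delta^\top\nu$, so $|n'^\top w|\le v_{\max}|\delta|$. This bound extends to $[0,t]$ by convexity.

All of (10) holds, so Lemma 1 gives $t\le T^*$. For $t>T^*$, the only maximizer in (7) is therefore $x^\circ$. ∎

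### C. Proof of Theorem 2

**A family of twins.** Choose constants $h>0$, $p$, $z_0$ and $0\le\alpha<\pi/2$ with $\cos\alpha\ge|m_3|$, and a smooth function $\zeta(t)$. Define

$$z=z_0+gt,\qquad u=(z,p,h),\qquad k=u/|u|,$$

$$n^\pm=(\pm\sin\alpha,\,0,\,\cos\alpha),\qquad \nu^\pm=(-h\cos\alpha,\,0,\,\zeta)\pm\sin\alpha\;u. \tag{16}$$

Let $G(t)\in\mathrm{SO}(3)$ solve $\dot G=[k\times\dot k]_\times G$ with $G(0)e_3=k(0)$, so that $Ge_3=k$. Choose a unit vector $m\perp e_1$ with $\cos\alpha\;e_3^\top m=m_3$. Since $m^\top n^\pm=m_3$, there are constant rotations $Q^\pm$ with $Q^\pm n^\pm=e_3$ and $Q^\pm m=m_{\mathcal I}$. Set

$$R^\pm=Q^\pm G,\qquad V^\pm=G^\top\nu^\pm .$$

These two flights have the same $\Omega$, and $V^+-V^-=2\sin\alpha\,|u|\,e_3$. They also share

$$a_{\mathcal B}=G^\top(\dot\nu^\pm-gn^\pm)=(\dot\zeta-g\cos\alpha)G^\top e_3,\qquad v_3=\zeta\cos\alpha+z\sin^2\alpha,\qquad m_{\mathcal B}=G^\top m .$$

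Their full records therefore coincide, while their tilts $G^\top n^\pm$ make the constant angle $2\alpha$. Finally,

$$|\Omega|=|\dot k|=\frac{g\sqrt{p^2+h^2}}{|u|^2},\qquad R^\pm_{3,3}=\frac{h\cos\alpha\pm z\sin\alpha}{|u|}. \tag{17}$$

**Part 1.** Take $\zeta=0$, so that $|a_{\mathcal B}|\le g$. As $\alpha\to0$, both speeds tend to $h$ and $R^\pm_{3,3}$ tends to $h/|u|$, uniformly on $[0,T]$. Both flights thus belong to $\mathcal E$ for all small $\alpha\ge0$, provided that on $[0,T]$

$$h<v_{\max},\qquad \rho|u|<h,\qquad g\sqrt{p^2+h^2}<\Omega_{\max}|u|^2. \tag{18}$$

It suffices to satisfy the last two inequalities with $h=v_{\max}$, and then to decrease $h$ slightly. They hold in each of the following situations:

- $p=0$ and $\sqrt{r-1}<z/v_{\max}<\tan\phi$;
- $p=v_{\max}\sqrt{\ell^2-1}$ with $r<\ell<1/\rho$, and $|z|/v_{\max}<\sqrt{\rho^{-2}-\ell^2}$.

If $T<T^*$, one of these open ranges of $z$ contains a closed interval of length $gT$. In the second situation, take $\ell$ close enough to $r$. This determines a suitable $z_0$.

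**Part 2.** The two flights share $\Gamma$ and $k$. Put $\delta=n-n'$ and $w=\nu-\nu'$. Equality of the reduced records and (4) give

$$\pi_kw=0,\qquad \pi_k(\dot w-g\delta)=0,\qquad n'^\top w=-\delta^\top\nu. \tag{19}$$

If $\delta\ne0$, write $d=\delta/|\delta|$ and $w=|\delta|sk$. Then (10) holds, so $T\le T^*$, contrary to the hypothesis. Hence $\delta=0$. Now $w\in\mathbb Rk$, $n'^\top w=0$ and $n'^\top k>0$ give $w=0$.

**Part 3.** Suppose that (8) fails for every $L$. Then there are pairs of flights, indexed by $i$, for which the left side of (8) is some $\varepsilon_i>0$ while $\max|Y_i-Y_i'|=o(\varepsilon_i)$. All remainder terms below are uniform on $[0,T]$.

Let $\Gamma_i,k_i,n_i,\nu_i$ belong to the first flight, and set

$$n_i'(t)=\Gamma_i\gamma_i',\qquad \delta_i=\frac{n_i-n_i'}{\varepsilon_i},\qquad \sigma_i=\frac{e_3^\top(V_i-V_i')}{\varepsilon_i}.$$

Then

$$\frac{V_i-V_i'}{\varepsilon_i}=\sigma_ie_3+o(1),\qquad \max_{[0,T]}\big(|\delta_i|+|\sigma_i|\big)\to1. \tag{20}$$

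Moreover, $\dot n_i'=\Gamma_i[\Omega_i-\Omega_i']_\times\gamma_i'=o(\varepsilon_i)$, and the $\varepsilon_i$ are bounded. The functions $\Gamma_i$ and $\nu_i$ are uniformly bounded and uniformly Lipschitz.

Along a subsequence, therefore, $\Gamma_i,k_i,\nu_i$ converge uniformly to limits $\Gamma,k,\nu$, and $n_i,n_i',\delta_i$ converge uniformly to constants $n,n',\delta$. Also $\dot k_i\to\dot k$ in the weak-star topology of $L^\infty$.

The near equality of the vertical velocities reads $\sigma_i\,n_i'^\top k_i=-\delta_i^\top\nu_i+o(1)$. Since $n_i'^\top k_i\ge\rho$, the $\sigma_i$ converge uniformly to the continuous function

$$\sigma=-\frac{\delta^\top\nu}{n'^\top k}.$$

By (20), $\delta\neq0$.

Subtract the velocity equations of the two flights, apply $\Pi$, divide by $\varepsilon_i$ and integrate. Using $\Omega_i\times e_3=\Gamma_i^\top\dot k_i$, we find

$$\int_0^t\Pi\,\Gamma_i^\top(g\delta_i-\sigma_i\dot k_i)\,d\tau=o(1).$$

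Passing to the limit and differentiating in $t$ gives $\sigma\dot k=g\pi_k\delta$ almost everywhere.

The relations $\delta_i\perp n_i+n_i'$ and $\delta_i\times(n_i-n_i')=0$ also pass to the limit. Lemma 1 applies with $d=\delta/|\delta|$ and $s=\sigma/|\delta|$. It gives $T\le T^*$, a contradiction. ∎

### D. Proof of Theorem 3

Since $\mathcal E$ is invariant under time shifts, take $t=0$. In this proof let $k=Re_3$. For a solution of the system (5), put $w=R\tilde V$ and $\delta=e_3\times\tilde\lambda$. Then $\tilde\lambda$ is constant, $\dot w=g\delta$, and the squared norm of the output is

$$|\pi_kw|^2+(e_3^\top w+\delta^\top v)^2+|m_{\mathcal I}\times\tilde\lambda|^2. \tag{21}$$

Let $T>T^*$ and suppose that no $\mu$ exists. Take a sequence of flights and initial states of unit norm for which the integral of (21) tends to zero. Along a subsequence, the initial states converge and the functions $k$ converge uniformly. The middle term of (21) is at least $(|e_3^\top w|-v_{\max}|\delta|)_+^2$. The limit therefore satisfies, on $[0,T]$,

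$$\pi_kw=0,\qquad |e_3^\top w|\le v_{\max}|\delta|,\qquad m_{\mathcal I}\times\tilde\lambda=0.$$

If $\delta=0$, then $\tilde\lambda$ is parallel to both $e_3$ and $m_{\mathcal I}$, so it is zero. Also $w=0$, because $e_3^\top k\ge\rho$. This contradicts the normalization.

If $\delta\ne0$, Lemma 1 applies with $n=n'=e_3$, $d=\delta/|\delta|$ and $w=|\delta|sk$. This contradicts $T>T^*$.

Now let $0<T<T^*$. Take the flight (16) with $\alpha=0$, $\zeta=0$ and parameters satisfying (18), and write $Q=Q^\pm$. Then $Qe_3=e_3$, $v=-hQe_1$, and $e_3\times m_{\mathcal I}$ is a nonzero multiple of $Qe_1$. Choose $\tilde\lambda\in\mathbb Rm_{\mathcal I}$ with $\delta=Qe_1$, and take $w=Qu$. This is a nonzero solution along which (21) vanishes, so $W(0,T)$ is singular.

The stability statement follows from the result recalled in Section II-C. ∎

### E. Proof of Theorem 4

**Part 1.** Consider twins in $\mathcal H$ for the full record. By (19), $n\ne n'$. Use the decomposition (11) with $\alpha>0$, and write $\nu-\nu'=2\sin\alpha\;u$. Then $u\in\mathbb Rk$ and $\dot u=gd$. Thus $h=b^\top u$ is constant, and $z=d^\top u$ satisfies $\dot z=g$.

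The unit vectors $f=\cos\alpha\,d-\sin\alpha\,b$ and $f'=\cos\alpha\,d+\sin\alpha\,b$ are orthogonal to $n$ and $n'$ respectively. They satisfy

$$b=\cos\alpha\,n-\sin\alpha\,f=\cos\alpha\,n'+\sin\alpha\,f'.$$

Since $n^\top\nu=n'^\top\nu'$, we get $2h=-(f^\top\nu+f'^\top\nu')$. Each term on the right is a horizontal velocity component, so $|h|\le v_{\max}$.

The inclination bounds give $\cos\alpha\;b^\top k-\sin\alpha\,|d^\top k|\ge\cos\phi$. Put $\theta=\arctan(|d^\top k|/b^\top k)$. Because $(b^\top k)^2+(d^\top k)^2\le1$, we have $\cos(\theta+\alpha)\ge\cos\phi$, and hence $\theta\le\phi-\alpha$. Therefore

$$|z|=|h|\tan\theta\le v_{\max}\tan(\phi-\alpha), \tag{22}$$

which implies $gT\le2v_{\max}\tan(\phi-\alpha)$.

The common magnetometer reading gives $m_3=\cos\alpha\;b^\top\Gamma m_{\mathcal B}$, so $\cos\alpha\ge|m_3|$. Together these two bounds show that $\alpha\le e(T)$.

Every flight of $\mathcal H$ with a given record yields a point of $\mathcal X(T)$. By Theorem 1, at most two tilts are compatible with the record. Returning the only one, or the bisector of the two, gives an error of at most $e(T)$.

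Conversely, suppose that $e(T)>0$. In (16), take

$$\alpha=e(T),\qquad h=v_{\max},\qquad p=0,\qquad z=g(t-T/2),\qquad \zeta=z\cos\alpha .$$

Then $\nu^\pm=z\,n^\pm-h(\cos\alpha,0,\mp\sin\alpha)$, so both horizontal speeds equal $v_{\max}$. By (17),

$$R^\pm_{3,3}\ge\cos\big(\alpha+\arctan(|z|/h)\big)\ge\cos\phi .$$

Both flights belong to $\mathcal H$, and their tilts are $2e(T)$ apart. Any estimate errs by at least $e(T)$ on one of them. This proves (9), and shows that the blind time of $\mathcal H$ is $2v_{\max}\tan\phi/g$.

**Part 2.** Consider twins in $\mathcal H$ that obey the drag law. Keep the notation of the upper bound in Part 1, and put $\bar\nu=(\nu+\nu')/2$.

Equality of the vertical velocities gives $d^\top\bar\nu=-h\cos\alpha$. Differentiating gives $d^\top\Gamma a_{\mathcal B}=0$. Since $z$ is not constant, (22) shows that $h\ne0$.

The drag law says that $\Gamma a_{\mathcal B}+c\bar\nu\in\mathbb Rk$. The component of this vector along $d$ is $-ch\cos\alpha\ne0$. Hence $d^\top k$ never vanishes, and by (22) neither does $z$. The range of $z$ thus lies on one side of zero, and $gT<v_{\max}\tan\phi$.

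Conversely, let $gT<v_{\max}\tan\phi$. In (16), take $p=0$, and choose $h<v_{\max}$ and $z_0$ such that $0<z<h\tan\phi$ on $[0,T]$. Let $\zeta$ solve

$$\dot\zeta+c\zeta=\Big(g-\frac{ch^2}{z}\Big)\cos\alpha .$$

Then $Ga_{\mathcal B}+c\nu^\pm\in\mathbb Ru$, which is the drag law for both flights. Choose $\zeta(0)$ independently of $\alpha$ and so large that $\zeta\ge0$ on $[0,T]$. Then

$$e_3^\top a_{\mathcal B}=-c\Big(\zeta+\frac{h^2\cos\alpha}{z}\Big)\frac{h}{|u|}<0 .$$

As $\alpha\to0$, both horizontal speeds tend uniformly to $h<v_{\max}$, and $R^\pm_{3,3}$ tends uniformly to $h/|u|>\cos\phi$. For small $\alpha>0$, these flights are therefore twins in $\mathcal H$. ∎
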